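\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\Cth}{C_{\mathrm{th}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Ga}{\mathrm{G}}
\newcommand{\all}{\mathrm{all}}

\begin{document}
\title{\Large\bfseries List decoding against bosonic quantum jammers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study list decoding without shared randomness over one-mode phase-insensitive Gaussian channels with a quantum jammer. The sender has mean photon number at most $S$ per use. The jammer knows the code but not the message, may entangle all channel uses, and has at most $nP$ photons in $n$ uses.
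For every fixed list size $L$, we find an explicit threshold such that the average-error capacity equals the capacity under thermal noise when $P$ is below it, and vanishes when $P$ is above it.
On a balanced beam splitter the threshold is $LS+\lfloor L/2\rfloor$. It drops to $LS+(L-1)/2$ if the sender is limited to Gaussian light, and to $LS$ for classical light.
In particular, the list size required by classical light diverges as the signal becomes weak, whereas squeezed light keeps it bounded.
In general, the optimal attack transposes some of the codewords that it imitates. Its optimality follows from an exact positivity criterion for convolutions of Wigner functions, which we prove with Gottesman--Kitaev--Preskill states.
The matching codes use decoders that almost commute, so that several codebooks can be decoded from one quantum output.
\end{abstract}

\section{Introduction}
A jammer who knows the code can transmit codewords of its own. For arbitrarily varying channels (AVCs)~\cite{BBT}, this attack decides whether communication is possible without shared randomness~\cite{Ahl,CN88}.
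The standard example is the additive Gaussian channel with signal power $S$, jamming power $P$ and noise power $\nu$. Shared randomness makes the jammer no worse than Gaussian noise~\cite{HN87}. Without it, the same rate is achievable for $P<S$, and no positive rate is achievable for $P>S$~\cite{CN91}.
A stronger jammer can still be defeated if the receiver may output a list of $L$ messages~\cite{BNP,Hug}. Hosseinigoki and Kosut~\cite{HK} proved that
\begin{equation}\label{eq:classical}
C_L=\begin{cases}\frac12\log\bigl(1+\frac{S}{P+\nu}\bigr),&P<LS,\\[2pt] 0,&P>LS.\end{cases}
\end{equation}
The threshold $LS$ is the power of $L$ superposed codewords.

In a \emph{fully quantum} AVC (FQAVC), the jammer supplies a quantum state that may be entangled across channel uses. For finite-dimensional systems, the unassisted capacity is either zero or equal to the shared-randomness-assisted one~\cite{BDNW}.
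Cao, Yao and Berta~\cite{CYB} used a minimax argument to obtain assisted capacities for jammers of arbitrary dimension, and asked what becomes of dichotomy and derandomization in that setting.
The most familiar infinite-dimensional jammer is a mode of light, a model studied by N\"otzel and Seitz~\cite{NS25,NS26,SN26}.
For a beam splitter, they showed that logarithmically many shared random bits suffice to reach the capacity under thermal noise against an entangled jammer~\cite{SN26}. For deterministic codes on a balanced beam splitter, with displaced thermal inputs, per-use energy limits and homodyne detection, they recovered the classical threshold $P=S$~\cite{NS26}.
We know of no earlier work on list decoding for these channels.

In this paper, we prove the quantum counterpart of~\eqref{eq:classical}. Let $\eta$ and $\kappa$ be the power gains from the sender and the jammer to the receiver, let $\nu$ be the number of noise photons, and put $\gamma=\eta/\kappa$. Under the constraints stated in the abstract, the capacity with list size $L$ is
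\begin{equation}\label{eq:Cth}
\Cth(S,P)=g(\eta S+\kappa P+\nu)-g(\kappa P+\nu),\qquad g(x)=(x+1)\log(x+1)-x\log x,
\end{equation}
if $P<P_L$, and zero if $P>P_L$, where
\begin{equation}\label{eq:PL}
P_L=L\gamma S+\frac12\Bigl(L\gamma-1+\min_{h\in\{L,L-2,\dots,-L\}}|1-h\gamma|\Bigr).
\end{equation}
We make no claim at $P=P_L$. We also find the exact thresholds for senders limited to classical or to Gaussian light (Theorem~\ref{thm:main}). Table~\ref{tab} lists them for a balanced beam splitter. On that channel all three thresholds agree for $L=1$, and the advantage of nonclassical light appears only with lists.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
&$L=1$&$L=2$&$L=3$&$L=4$&general $L$\\\hline
Classical light&$S$&$2S$&$3S$&$4S$&$LS$\\\hline
Gaussian light&$S$&$2S+1/2$&$3S+1$&$4S+3/2$&$LS+(L-1)/2$\\\hline
Arbitrary states&$S$&$2S+1$&$3S+1$&$4S+2$&$LS+\lfloor L/2\rfloor$\\\hline
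\end{tabular}
\caption{Jamming thresholds for $\eta=\kappa$. The capacity is $\Cth(S,P)$ below the threshold and zero above it.}
\label{tab}
\end{table}

Two difficulties arise for $L\ge2$ that occur neither classically nor for unique decoding.
The first concerns the cheapest way to imitate $L$ codewords. Combining them and applying a quantum-limited amplifier~\cite{Cav} is in general not optimal. The jammer prepares the false codewords itself, so it can transpose some of them. This reverses their commutators and can cancel the amplifier noise. The integer $h$ in~\eqref{eq:PL} is the number of untransposed codewords minus the number of transposed ones.
To show that no attack can interpolate between these integers, we use Gottesman--Kitaev--Preskill (GKP) states~\cite{GKP} and the linear dependence of lattice coherent states~\cite{Per}.

The second difficulty is that the receiver must try several codebooks on a single quantum output. For general families of codes this cannot be done, as the locking of classical information shows~\cite{Lock}. We construct decoders for random codebooks that almost commute in operator norm, even though each has exponentially many outcomes.

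\smallskip
Section~\ref{sec:prelim} defines the model and states the main theorem.
Section~\ref{sec:cost} determines the noise needed to imitate several codewords, and Section~\ref{sec:dec} constructs the decoders.
Section~\ref{sec:cap} proves the converse and achievability bounds.
Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}
We write $\log$ for the binary logarithm, $H$ for the von Neumann entropy, $\|\cdot\|$ for the operator norm, and $[M]=\{1,\dots,M\}$.

\paragraph{Bosonic systems.}
On $r$ modes, $\hat N$ is the total photon number, and the \emph{energy} of a state $\rho$ is $\tr[\rho\hat N]$. The displacement operators $D(\xi)=\exp(\xi a^\dagger-\bar\xi a)$, $\xi\in\C^r$, obey the Weyl relation
$D(u)D(v)=e^{(u\bar v-\bar uv)/2}D(u+v)$.
We describe states by their normally ordered characteristic functions
\[
\phi_\rho(\xi)=e^{|\xi|^2/2}\tr[\rho D(\xi)],
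\]
and call every function of this form a \emph{state function}. The coherent state $\ket\alpha$ has function $e^{\xi\bar\alpha-\bar\xi\alpha}$, and the thermal state $\theta_x$ of energy $x$ has function $e^{-x|\xi|^2}$. Multiplication by $e^{-x|\xi|^2}$ describes the channel $\mathcal G_x$ that adds $x$ photons of Gaussian noise to each mode. Transposition acts by $\phi_{\rho^{\mathsf T}}(\xi)=\phi_\rho(-\bar\xi)$.
We use the following standard facts (see~\cite{Hol} for background).
\begin{itemize}
\item[(F1)] A pointwise limit of state functions is a state function, provided that it is continuous.
\item[(F2)] The states of energy at most $c$ form a compact set in trace norm.
\item[(F3)] The heterodyne outcome $y\in\C^r$ satisfies $\E e^{\xi\bar y-\bar\xi y}=\phi_\rho(\xi)e^{-|\xi|^2}$ and $\E|y|^2=\tr[\rho\hat N]+r$. In particular, its law determines $\rho$.
\item[(F4)] If $\xi$ has independent centered complex Gaussian entries of variance $u\in(0,1]$, then $(1-u)^{\hat N}=\E[e^{|\xi|^2/2}D(\xi)]$. Hence $\tr[\rho(1-u)^{\hat N}]=\E\phi_\rho(\xi)$.
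\end{itemize}
We also use the matrix Chernoff bound~\cite[Theorem~5.1.1]{Tro}. For independent random matrices $0\le B_i\le\beta I$ of size $d$ and every $t>0$,
\begin{equation}\label{eq:chernoff}
\E\Bigl\|\sum_iB_i\Bigr\|\le\frac{e^t-1}{t}\Bigl\|\sum_i\E B_i\Bigr\|+\frac\beta t\ln d.
\end{equation}

\paragraph{Channel and codes.}
The channel $\cN_{\mathsf{AE}\to\mathsf B}$ mixes the sender's mode $\mathsf A$ and the jammer's mode $\mathsf E$ on a beam splitter, and passes one output through a phase-insensitive Gaussian channel. For $n$-mode states $\rho$ and $\sigma$,
\begin{equation}\label{eq:channel}
\phi_{\cN^{\otimes n}(\rho\otimes\sigma)}(\xi)=\phi_\rho(\sqrt\eta\,\xi)\,\phi_\sigma(\sqrt\kappa\,\xi)\,e^{-\nu|\xi|^2},
\end{equation}
where $\eta,\kappa>0$ and $\nu\ge\max\{0,\eta+\kappa-1\}$. A plain beam splitter has $\kappa=1-\eta$ and $\nu=0$. Throughout, $\gamma=\eta/\kappa$ and $S,P>0$.

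A code with list size $L$ consists of $n$-mode states $\rho_1,\dots,\rho_M$, each of energy at most $nS$, and a measurement on $\mathsf B^n$ whose outcomes are subsets of $[M]$ of size at most $L$. Codewords may be mixed, so the sender may use private randomness. Let $F_m$ be the sum of the measurement operators whose list contains $m$. Then $0\le F_m\le I$ and $\sum_mF_m\le LI$.
A jammer state is \emph{allowed} if it is supported on the subspace $\hat N\le nP$.\footnote{A bound on the jammer's mean energy alone would not do. For a beam splitter it gives zero capacity even with shared randomness~\cite{SN26}.}
The error of the code is
\begin{equation}
\epsilon=\sup_{\sigma\text{ allowed}}\ \frac1M\sum_{m=1}^M\tr\bigl[(I-F_m)\,\cN^{\otimes n}(\rho_m\otimes\sigma)\bigr].
\end{equation}
We compare three classes of codewords: mixtures of coherent states ($*=\cl$), mixtures of Gaussian states ($*=\Ga$), and all states ($*=\all$). The capacity $C_L^*$ is the supremum of the rates $R\ge0$ for which there are codes in class $*$ with $M\ge2^{nR}$ and $\epsilon\to0$. Define
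\begin{equation}\label{eq:b}
b_L^{\cl}=0,\qquad b_L^{\Ga}=\tfrac12\max\{L\gamma-1,0\},\qquad
b_L^{\all}=\tfrac12\Bigl(L\gamma-1+\min_{h\in\{L,L-2,\dots,-L\}}|1-h\gamma|\Bigr).
\end{equation}

\begin{theorem}\label{thm:main}
For the channel~\eqref{eq:channel}, every $L\ge1$ and every $*\in\{\cl,\Ga,\all\}$, put $P_L^*=L\gamma S+b_L^*$. Then
\[
C_L^*=\begin{cases}\Cth(S,P),&P<P_L^*,\\0,&P>P_L^*.\end{cases}
\]
\end{theorem}

The formulas for $b_L^{\cl}$ and $b_L^{\Ga}$ give an unbounded separation for weak signals.
\begin{corollary}
With classical light, a positive rate requires $L\ge P/(\gamma S)$. With Gaussian light, any $L\ge(2P+1)/\gamma$ achieves $\Cth(S,P)$, for every $S>0$.
\end{corollary}

\section{The cost of imitating several codewords}\label{sec:cost}
Suppose that the sender transmits $\rho_0$, and that the jammer transmits a state with function
\begin{equation}\label{eq:imitate}
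\phi_\tau(\xi)\prod_{l=1}^L\phi_{\rho_l}(\sqrt\gamma\,\xi)
\end{equation}
for a fixed state $\tau$. By~\eqref{eq:channel}, the output is then symmetric in $\rho_0,\dots,\rho_L$. In phase space, \eqref{eq:imitate} is a rescaled convolution of Wigner functions, and it need not describe a state. The question is how much energy $\tau$ must have to ensure that it does.

Fix a class $*$. A \emph{pilot} is a pure state of finite energy in this class. We call an $r$-mode state $\tau$ \emph{admissible} if~\eqref{eq:imitate} is a state function for all $r$-mode pilots $\rho_1,\dots,\rho_L$.

\begin{theorem}\label{thm:cost}
Let $\gamma>0$, $L\ge1$ and $*\in\{\cl,\Ga,\all\}$.
\begin{itemize}
\item[(a)] For $\tau=\theta_{b_L^*}^{\otimes r}$, the function~\eqref{eq:imitate} is a state function for every $r$ and all $r$-mode states $\rho_1,\dots,\rho_L$ in class $*$.
\item[(b)] If admissible $r$-mode states of energy at most $rb$ exist for infinitely many $r$, then $b\ge b_L^*$.
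\end{itemize}
\end{theorem}
Part (a) rests on known ideas: the addition of Wigner spectra under convolution~\cite{Nar}, and the dilation of Gaussian states~\cite{DMGH}. The new content is (b), where $\tau$ is not assumed to be Gaussian or a product state. For this family of multilinear maps, it shows that positivity on any number of modes is always explained by complete positivity and transposition. The corresponding question for linear maps on matrices was raised in~\cite{MRW}.

We first prove the lemma that forces $h$ to be an integer. Let $\Lambda=\sqrt\pi\,(\mathbb Z+i\mathbb Z)$.
\begin{lemma}\label{lem:lattice}
Let $y\ge0$ and $|\vartheta|\le1$. If the kernel
$\exp\bigl(\frac\vartheta2(u\bar v-\bar uv)-\frac y2|u-v|^2\bigr)$
is positive semidefinite on $\Lambda$, then $y\ge|\vartheta|$.
\end{lemma}
\begin{proof}
By complex conjugation we may take $\vartheta\ge0$. Suppose that $y<\vartheta$. Up to positive factors depending on $u$ or on $v$ alone, the kernel is $\exp(\alpha u\bar v-\epsilon_0\bar uv)$, with $\alpha=(y+\vartheta)/2\in(0,1)$ and $\epsilon_0=(\vartheta-y)/2>0$. The kernel $\exp(t\bar uv)$ is positive semidefinite for $t\ge0$. By the Schur product theorem, $\exp(\alpha u\bar v-\epsilon\bar uv)$ is therefore positive semidefinite on $\Lambda$ for all $\epsilon\in(0,\epsilon_0]$.

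For $u=\sqrt\pi(j+ik)$, put $c_u=(-1)^{j+k+jk}e^{-|u|^2/2}$, and let $m_{p,q}=\sum_{u\in\Lambda}c_uu^p\bar u^q$. Poisson summation in $k$ gives, for $z\in\C$,
\[
\sum_{u\in\Lambda}c_ue^{\sqrt\pi zu}
=\sqrt2\,e^{-\pi z^2/2}\sum_{j+j'\text{ odd}}(-1)^je^{-\pi(j^2+j'^2)/2+\pi z(j+j')}.
\]
Exchanging $j$ and $j'$ changes the sign of the last sum, so it vanishes. This identity goes back to Perelomov~\cite{Per}. It shows that $m_{p,0}=0$ for all $p$. The $m_{p,q}$ do not all vanish, since they determine the nonzero Fourier series $\sum_uc_ue^{\xi\bar u-\bar\xi u}$. Let $q_0\ge1$ be the least $q$ for which some $m_{p,q}$ is nonzero, and put $x_u=c_u\bar u^{q_0-1}$. For $\alpha+\epsilon<1$, the following series converge absolutely:
\[
\sum_{u,v\in\Lambda}x_u\bar x_v\,e^{\alpha u\bar v-\epsilon\bar uv}
=\sum_{p,q\ge0}\frac{\alpha^p(-\epsilon)^q}{p!\,q!}\,|m_{p,q+q_0-1}|^2.
\]
The left side is nonnegative for $\epsilon\le\epsilon_0$. The right side is a power series in $\epsilon$ with zero constant term and a negative linear coefficient. This is a contradiction for small $\epsilon$.
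\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(a) Since~\eqref{eq:imitate} is multilinear, the first two classes reduce to coherent and to Gaussian inputs. Coherent inputs $\ket{\alpha_l}$ give the coherent state $\ket{\sqrt\gamma\sum_l\alpha_l}$.
For Gaussian inputs, let $V_l$ be the covariance matrices, normalized so that the vacuum has covariance $I$, and let $\Omega$ be the symplectic form. Then $V_l\ge it\Omega$ for $|t|\le1$. The function~\eqref{eq:imitate} is Gaussian, with covariance
$\gamma\sum_lV_l+\max\{1-L\gamma,0\}I$.
Taking $t=\min\{1,1/(L\gamma)\}$ shows that this matrix is at least $i\Omega$.

For arbitrary inputs, let $h=L-2j$ attain the minimum in~\eqref{eq:b}, and put $e=1-h\gamma$. Set $\xi^\sharp=\xi$ if $e\ge0$, and $\xi^\sharp=\bar\xi$ otherwise. The operators
\[
W(\xi)=D(\sqrt\gamma\,\xi)^{\otimes(L-j)}\otimes D(-\sqrt\gamma\,\bar\xi)^{\otimes j}\otimes D\bigl(\sqrt{|e|}\,\xi^\sharp\bigr)
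\]
satisfy the Weyl relation, because $h\gamma+e=1$. By the Stone--von Neumann theorem, $e^{|\xi|^2/2}\tr[\omega W(\xi)]$ is a state function for every state $\omega$. Take
\[
\omega=\rho_1\otimes\dots\otimes\rho_{L-j}\otimes\rho_{L-j+1}^{\mathsf T}\otimes\dots\otimes\rho_L^{\mathsf T}\otimes\proj0.
\]
This gives~\eqref{eq:imitate} with $\phi_\tau(\xi)=\exp(-\frac12(L\gamma+|e|-1)|\xi|^2)$, as required.

\smallskip
(b) \emph{Step 1: reduction to one thermal mode.}
By (F1), admissibility is preserved under mixtures and limits. It is preserved under passive unitaries, and also under partial traces, since a pilot may be padded with vacuum.
Average each of the given states over all passive unitaries. Its $k$-mode marginals then have energy at most $kb$. By (F2) and a diagonal argument, we obtain a consistent family of admissible states on $k=1,2,\dots$ modes, each invariant under passive unitaries. Their functions have the form $F(|\xi|^2)$ for a single continuous $F$.

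By (F3), the function $F(|\xi|^2)e^{-|\xi|^2}$ is positive definite on every $\C^k$. Schoenberg's theorem~\cite{Sch} says that such a radial function is a mixture of centered Gaussians. Thus $F(t)=\int e^{-xt}\,d\mu(x)$ for a probability measure $\mu$ on $[-1,\infty)$, and (F3) gives $\int x\,d\mu\le b$. Let $x_0\le b$ be the smallest point of the support of $\mu$.

Take one-mode pilots $\rho_l$, and write $\Phi(\xi)=\prod_l\phi_{\rho_l}(\sqrt\gamma\xi)$. Padding each pilot with $k$ vacuum modes shows that $F(|\xi|^2+|\xi'|^2)\Phi(\xi)$ is a state function on $1+k$ modes. Take the partial trace of this state against the positive operator $(1-t/k)^{\hat N}$ on the last $k$ modes, where $k>t>0$. By (F4),
\[
\Phi(\xi)\int e^{-x|\xi|^2}(1+xt/k)^{-k}\,d\mu(x)
\]
is a positive multiple of a state function. Normalize it, let $k\to\infty$, and then let $t\to\infty$. The normalized measures $e^{-xt}d\mu(x)$ concentrate at $x_0$. Hence, by (F1),
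\begin{equation}\label{eq:thermaladm}
e^{-x_0|\xi|^2}\prod_{l=1}^L\phi_{\rho_l}(\sqrt\gamma\,\xi)\quad\text{is a state function for all one-mode pilots }\rho_l.
\end{equation}

\emph{Step 2: vacuum and squeezed pilots.}
Vacuum pilots give $x_0\ge0$, which settles the class $\cl$. For squeezed vacua with quadrature variance $s$, the same quadrature of~\eqref{eq:thermaladm} has variance $L\gamma s+1-L\gamma+2x_0$. Letting $s\to0$ gives $x_0\ge b_L^{\Ga}$.

\emph{Step 3: GKP pilots.}
Let $*=\all$. If $L\gamma\le1$ then $b_L^{\all}=0$, so assume $L\gamma>1$. Let $h$ attain the minimum in~\eqref{eq:b}, and put
\[
y=(2x_0+1-L\gamma)/\gamma,\qquad\vartheta=1/\gamma-h.
\]
Then $y\ge0$ by Step~2, and $|\vartheta|\le1$ because $0<1/\gamma<L$. Let $\omega$ be the state~\eqref{eq:thermaladm} with all pilots equal to $\proj\psi$. The kernel
\begin{equation}\label{eq:kernel}
\tr\bigl[\omega D(v/\sqrt\gamma)^\dagger D(u/\sqrt\gamma)\bigr]
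=\exp\Bigl(\frac{u\bar v-\bar uv}{2\gamma}-\frac y2|u-v|^2\Bigr)\,\bra\psi D(u-v)\ket\psi^L
\end{equation}
is positive semidefinite.

The unitaries $D(\sqrt\pi)$ and $D(i\sqrt\pi)$ commute. Conjugation by displacements multiplies them by arbitrary phases, so their joint spectrum contains $(1,1)$. Let $\psi$ run through approximate joint eigenvectors for this point, chosen of finite energy. These are approximate GKP states. For $u=\sqrt\pi(j+ik)$ we have $D(u)=(-1)^{jk}D(\sqrt\pi)^jD(i\sqrt\pi)^k$, so $\bra\psi D(u)\ket\psi\to s(u):=(-1)^{jk}$. Since $L\equiv h\pmod2$,
\[
s(u-v)^L=s(u)^hs(v)^h\,e^{-h(u\bar v-\bar uv)/2}\qquad(u,v\in\Lambda).
\]
Up to the signs $s(u)^hs(v)^h$, the limit of~\eqref{eq:kernel} on $\Lambda$ is thus the kernel of Lemma~\ref{lem:lattice}. Hence $y\ge|\vartheta|$, which is the inequality $x_0\ge b_L^{\all}$.
\end{proof}

\section{Decoding several codebooks from one output}\label{sec:dec}
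This section does not use the bosonic structure. We first build a decoder from a Cayley transform. It obeys a union bound of Hayashi--Nagaoka type~\cite{HaNa}, and its disturbance is controlled by commutators.

\begin{lemma}\label{lem:cayley}
Let $T_1,\dots,T_M$ be Hermitian operators on a finite-dimensional space. For Hermitian $X$, put
$\Delta(X)=\|\sum_m[T_m,X]^\dagger[T_m,X]\|^{1/2}$.
There is an instrument with measurement operators $\Pi_0,\dots,\Pi_M$ and total channel $\mathcal I$ such that, for all $m\in[M]$ and Hermitian $X$,
\begin{gather}
I-\Pi_m\le2(I-T_m)^2+\sum_{m'\ne m}T_{m'}^2,\label{eq:union}\\
\|\mathcal I^*(X)-X\|\le2\Delta(X),\qquad\|[\Pi_m,X]\|\le4\Delta(X).\label{eq:disturb}
\end{gather}
\end{lemma}
\begin{proof}
Adjoin a register with basis $\ket0,\dots,\ket M$, and define
\[
A=\sum_{m=1}^MT_m\otimes\bigl(\ket m\bra0-\ket0\bra m\bigr),\qquad U=(I+A)(I-A)^{-1}.
\]
Since $A^\dagger=-A$, the operator $U$ is unitary. The instrument prepares the register in $\ket0$, applies $U$, and measures the register.

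For a unit vector $\psi$, put $e=\psi\otimes(\ket0+\ket m)$ and
\[
z=(T_m-I)\psi\otimes(\ket m-\ket0)+\sum_{m'\ne m}T_{m'}\psi\otimes\ket{m'}.
\]
Then $(I-A)e=2\psi\otimes\ket0-z$ and $(I+A)e=2\psi\otimes\ket m+z$. Hence
$U(\psi\otimes\ket0)-\psi\otimes\ket m=\frac12(I+U)z$.
An outcome other than $m$ therefore has probability at most $\|z\|^2$, which is~\eqref{eq:union}.

Next, $[U,X]=2(I-A)^{-1}[A,X](I-A)^{-1}$, where $\|(I-A)^{-1}\|\le1$ and $\|[A,X]\|=\Delta(X)$. Thus $\|[U,X]\|\le2\Delta(X)$. Both bounds in~\eqref{eq:disturb} follow, since $\mathcal I^*(X)=\bra0U^\dagger XU\ket0$ and $\Pi_m=\bra0U^\dagger\ket m\bra mU\ket0$.
\end{proof}

The quantity $\Delta(X)^2$ involves exponentially many commutators. For random codebooks, however, it is essentially no larger than the worst single term.

\begin{proposition}\label{prop:compatible}
Let $\mathcal T_n$ be a set of $e^{O(n)}$ operators $0\le T\le I$ on a space of dimension $e^{O(n)}$, with $\|[T,T']\|=O(1/n)$ uniformly over $\mathcal T_n$. Let $T_{s,m}$, for $s\in[K]$ and $m\in[M]$, be independent random elements of $\mathcal T_n$. Assume that $KM=e^{O(n)}$ and that $M\,\E T_{s,m}^2\le e^{-cn}I$ for a constant $c>0$.
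Let $\Pi_{s,m}$ and $\mathcal I_s$ be given by Lemma~\ref{lem:cayley} for the family $(T_{s,m})_m$. Then
\[
d_s:=\max_{s'\ne s,\ m\in[M]}\bigl\|\mathcal I_{s'}^*(\Pi_{s,m})-\Pi_{s,m}\bigr\|\qquad\text{satisfies}\qquad\E d_s=O(1/n).
\]
\end{proposition}
\begin{proof}
Write $\Delta_s$ for the quantity $\Delta$ of the $s$th family. Let $\mathcal X$ be a fixed set of $e^{O(n)}$ Hermitian contractions with $\|[T,X]\|^2\le\beta$ for all $T\in\mathcal T_n$ and $X\in\mathcal X$. We have
$[T,X]^\dagger[T,X]\le2XT^2X+2T^2$,
so the sum defining $\Delta_s(X)^2$ has expectation at most $4e^{-cn}I$. Apply~\eqref{eq:chernoff} with $t=cn/2$ to the direct sum of these sums over $s$ and $X$. This gives
\begin{equation}\label{eq:bootstrap}
\E\max_{s,X}\Delta_s(X)^2=O(\beta)+e^{-\Omega(n)},
\end{equation}
where $s$ may range over any subset of $[K]$.

First take $\mathcal X=\mathcal T_n$. Then $\beta_s:=16\max_{T\in\mathcal T_n}\Delta_s(T)^2$ has expectation $O(n^{-2})$.
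Now condition on the $s$th family. By~\eqref{eq:disturb}, the set $\mathcal X=\{\Pi_{s,m}\}_m$ satisfies the hypothesis with $\beta=\beta_s$. Applying~\eqref{eq:bootstrap} to the other families, and~\eqref{eq:disturb} once more, gives $\E d_s^2=O(n^{-2})$.
\end{proof}

\section{List-decoding capacity of bosonic FQAVCs}\label{sec:cap}
We now prove Theorem~\ref{thm:main}, which follows from Propositions~\ref{prop:converse} and~\ref{prop:ach}. The class $*$ and the list size $L$ are fixed.

\subsection{Converse bound}
\begin{proposition}\label{prop:converse}
We have $C_L^*\le\Cth(S,P)$. If $P>P_L^*$, then every sequence of codes in class $*$ with $n,M\to\infty$ has $\liminf\epsilon_n>0$.
\end{proposition}
The attack will be that of Theorem~\ref{thm:cost}(a). The work lies in meeting the jammer's photon limit, since false codewords can interfere constructively, and a codeword can be a superposition of very different energies. We deal with both effects by making $O(\sqrt n)$ modes classical.
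Recentering the false codewords is also needed in the classical converse~\cite{HK}, and Ramsey's theorem is used for constrained list decoding in~\cite{ZJB}.

\begin{proof}
For $P'<P$, the state $\theta_{P'}^{\otimes n}$ is within trace distance $o(1)$ of an allowed state, by the gentle measurement lemma. It induces a memoryless phase-insensitive Gaussian channel, whose $n$-use Holevo information at energy $nS$ is at most $n\Cth(S,P')$~\cite{GGCH}. Fano's inequality gives
$(1-\epsilon_n-o(1))\log M\le n\Cth(S,P')+1+\log L$.
Letting $P'\uparrow P$ proves the first claim.

For the second, put $b=b_L^*$ and $r=\lceil\sqrt n\rceil$, and fix $\delta>0$ with $P_L^*+(3L\gamma+\gamma+2)\delta<P$.

\emph{Step 1: choice of the classical modes.}
The channel, the constraints and the three classes are covariant under passive unitaries. We may therefore assume that the matrix $\tr[\bar\rho\,a_i^\dagger a_j]$ of the average codeword $\bar\rho$ is diagonal, with nonincreasing entries. Its trace is at most $nS$. Hence every mode in the span of the last $n-r$ modes has energy at most $S\sqrt n$ in $\bar\rho$.

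Consider the following experiment. Draw $m$ uniformly and prepare $\rho_m$. Heterodyne the first $2r$ modes, with outcome $\beta=(\beta',\beta'')\in\C^r\times\C^r$, and count the number $N'$ of photons in the other modes. After a further passive unitary on the last $n-r$ modes, we may assume that
\begin{equation}\label{eq:estimate}
|\beta''|^2/r-1-N'/n\to0\quad\text{in probability}.
\end{equation}
It suffices to check this on average over a Haar random unitary. The last $n-r$ modes are then in a mixture of the maximally mixed states of fixed photon number $k$, where $\E k\le nS$. Given $k$, the number $k_1=k-N'$ of photons in the $r$ measured modes is beta-binomial. Its mean is $kr/(n-r)$, and its variance is at most $1+k/(n-r)$ times its mean. Given $k_1$, the variable $|\beta''|^2$ has mean and variance $k_1+r$. Chebyshev's inequality gives~\eqref{eq:estimate}.

Write $z=(m,\beta)$ and $v=\beta/\sqrt n$. Let $\rho_z$ be the conditional state of the last $n-2r$ modes, which again lies in class $*$. The variable $X=|v|^2+N'/n$ has mean at most $S+o(1)$. By Markov's inequality and~\eqref{eq:estimate}, the event
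\[
|v|^2+|\beta''|^2/r-1\le S+2\delta
\]
has probability at least $c_1=\delta/(2S+2\delta)$ for large $n$. This event depends only on $z$. Let $Q$ denote probability conditioned on it. Under $Q$, the vector $v$ is bounded, each message has probability at most $1/(c_1M)$, and
\begin{equation}\label{eq:Xbound}
Q[X>S+3\delta]\to0.
\end{equation}

\emph{Step 2: cost on the other modes.}
Let $z_1,\dots,z_L$ be independent with law $Q$, and write $\mathbf z=(z_1,\dots,z_L)$. Let $\tau_{\mathbf z}$ be the state that Theorem~\ref{thm:cost}(a) assigns to $\rho_{z_1},\dots,\rho_{z_L}$. Let $N''$ be its photon count, and put $Y=N''/n+\gamma\sum_l|v_l|^2$. We claim that
\begin{equation}\label{eq:Ybound}
\Pr[Y>P_L^*+(3L\gamma+1)\delta]\to0.
\end{equation}
Fix $t>0$, and put $\omega=\E_Q[e^{-t\gamma|v|^2}\rho_z]$. Let $\xi\in\C^{n-2r}$ be Gaussian with variance $t/n$ per entry. By (F4),
\begin{equation}\label{eq:laplace}
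\E\Bigl[(1-t/n)^{N''}e^{-t\gamma\sum_l|v_l|^2}\Bigr]=\E_\xi\Bigl[e^{-b|\xi|^2}\phi_\omega(\sqrt\gamma\,\xi)^L\Bigr].
\end{equation}
The integrand on the right concentrates, much as for random projections of classical data~\cite{DF}. Indeed, let $\zeta$ be a unit vector and $a_\zeta=\sum_i\bar\zeta_ia_i$. The identity $D(\xi+s\zeta)=D(s\zeta/2)D(\xi)D(s\zeta/2)$ and the Cauchy--Schwarz inequality bound the squared derivative of $\tr[\omega D(\xi)]$ in direction $\zeta$ by $4\tr[\omega a_\zeta^\dagger a_\zeta]+2$. This is at most $4S\sqrt n/c_1+2$, because $c_1\omega$ is dominated by a marginal of $\bar\rho$. By the Gaussian Poincar\'e inequality, the bounded variable $\tr[\omega D(\sqrt\gamma\xi)]$ has variance $O(n^{-1/2})$. Moreover, $|\xi|^2\to t$ in probability, with bounded exponential moments.

The right side of~\eqref{eq:laplace} is therefore $e^{-bt}(\E_\xi\phi_\omega(\sqrt\gamma\xi))^L+o(1)$. We apply (F4) again, and use that $(1-t/n)^k-e^{-tk/n}\to0$ uniformly in $k\ge0$. This gives
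\[
\E e^{-tY}=e^{-bt}\bigl(\E_Qe^{-t\gamma X}\bigr)^L+o(1).
\]
By~\eqref{eq:Xbound}, the laws of $X$ are tight, and their limit points are supported on $[0,S+3\delta]$. The continuity theorem for Laplace transforms, applied along subsequences, proves~\eqref{eq:Ybound}.

\emph{Step 3: cost on the classical modes.}
There are a bounded vector $v_*$ and a constant $c_2>0$, the latter independent of $n$, such that independent samples $z_0,\dots,z_L$ from $Q$ satisfy
\begin{equation}\label{eq:centre}
\Bigl|\sum_{l\in J}(v_l-v_*)\Bigr|^2\le\sum_{l\in J}|v_l|^2+\delta\qquad\text{for all }J\subseteq\{0,\dots,L\}
\end{equation}
with probability at least $c_2$.
To see this, fix a large integer $k$, and color each pair of samples by the value of $\operatorname{Re}\langle v,v'\rangle$ rounded to a multiple of $1/k$. The number of colors is bounded independently of $n$. By Ramsey's theorem and exchangeability, all pairs among $k+L+1$ samples have a common color $\lambda$ with probability at least some $c_2>0$.
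Let $v_*$ be the mean of the first $k$ samples, and call the others $v_0,\dots,v_L$. On this event, up to errors $O(1/k)$,
\[
\lambda=|v_*|^2\ge0,\qquad\operatorname{Re}\langle v_l-v_*,v_{l'}-v_*\rangle=0\quad(l\ne l'),\qquad|v_l-v_*|^2=|v_l|^2-\lambda.
\]
This implies~\eqref{eq:centre} for large $k$. By Fubini's theorem we may fix the first $k$ samples.

\emph{Step 4: the attack.}
Let $\sigma_{\mathbf z}$ be the product of two states. On the first $2r$ modes it is $\theta_\gamma^{\otimes2r}$, displaced by $\sqrt{\gamma n}\sum_{l=1}^L(v_l-v_*)$. On the other modes it is $\tau_{\mathbf z}$.
Call $\mathbf z$ \emph{good} if it satisfies~\eqref{eq:centre} for $J=\{1,\dots,L\}$, and if the event in~\eqref{eq:Ybound} has conditional probability at most $\delta_n$ given $\mathbf z$. We choose $\delta_n\to0$ so slowly that the second condition holds with probability $1-o(1)$.
The photon count of the first factor has mean $\gamma n|\sum_l(v_l-v_*)|^2+2r\gamma$ and variance $O(n)$. Hence, uniformly over good $\mathbf z$, the state $\sigma_{\mathbf z}$ has at most $nP$ photons with probability $1-o(1)$. The error of the code against it is thus at most $\epsilon_n+o(1)$.

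By~\eqref{eq:channel} and (F3), the thermal noise $\theta_\gamma$ has the same effect as heterodyning the sender's mode and resending the outcome as a coherent state. The output for message $m_0$ is therefore an average, over $\beta_0$, of product states $\omega(z_0,\dots,z_L)$. Their first factor is $\theta_\nu^{\otimes2r}$ displaced by $\sqrt{\eta n}(\sum_{l=0}^Lv_l-Lv_*)$. Their second factor has function
$e^{-(\kappa b+\nu)|\xi|^2}\prod_{l=0}^L\phi_{\rho_{z_l}}(\sqrt\eta\,\xi)$.
Both factors are symmetric in $z_0,\dots,z_L$.

Let $\mathcal A$ be the event that $m_0,\dots,m_L$ are distinct and that any $L$ of $z_0,\dots,z_L$ form a good tuple. This event is symmetric, and has probability at least $c_2-o(1)$ under $Q^{\otimes(L+1)}$. On $\mathcal A$ we have $\sum_{l=0}^L(I-F_{m_l})\ge I$. Consequently,
\[
\epsilon_n+o(1)\ge c_1\,\E_{Q^{\otimes(L+1)}}\Bigl[\mathbf 1_{\mathcal A}\tr\bigl[(I-F_{m_0})\,\omega(z_0,\dots,z_L)\bigr]\Bigr]\ge\frac{c_1c_2}{L+1}-o(1).\qedhere
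\]
\end{proof}

\subsection{Achievability bound}
\begin{proposition}\label{prop:ach}
If $P<P_L^*$, then every rate $R<\Cth(S,P)$ is achievable with list size $L$ by pure codewords in class $*$.
\end{proposition}
The code is a union of polynomially many codebooks, each marked by a sparse pattern of pilots. The receiver uses the patterns to discard all but $L$ codebooks, and decodes the remaining ones in turn.

Fix $S'<S$, $P'>P$ and $R'>R$ such that $P'<L\gamma S'+b_L^*$ and $R'<\Cth(S',P')$. We group the modes into blocks of a fixed size $r$. The first lemma turns one-block estimates into exponential bounds against an entangled jammer.

\begin{lemma}\label{lem:tail}
Let $q$ be a distribution of full support on a finite set. For each $a$ in this set, fix a measurement on $r$ modes with bounded real outcomes and mean operator $W_a$. Suppose that
\[
\sum_aq(a)\tr[\sigma_aW_a]\ge c>0\qquad\text{whenever}\qquad\sum_aq(a)\tr[\sigma_a\hat N]\le rP'.
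\]
Then there is $c'>0$ with the following property. Let $a_1,\dots,a_k$ have empirical distribution within $c'$ of $q$. Apply the corresponding measurements to the $k$ blocks of any state supported on $\hat N\le krP'$. Then the sum of the outcomes is nonpositive with probability at most $e^{-c'k}$.
\end{lemma}
\begin{proof}
The vacuum is strictly feasible. Lagrange duality therefore gives $\lambda\ge0$ and numbers $c_a$ such that $\sum_aq(a)c_a\ge c$ and $W_a\ge c_a-\lambda(\hat N-rP')$ as quadratic forms.
Let $B$ bound the outcomes $w$, and let $0<t\le1/B$. The mean operator $Z_a\ge0$ of $e^{-tw}$ satisfies
\[
Z_a\le1-tW_a+t^2B^2\le\exp\bigl(-tc_a+t^2B^2+t\lambda(\hat N-rP')\bigr).
\]
Compress each block to at most $krP'$ photons, and take the tensor product of these inequalities. The probability in question is then at most $\exp(-t\sum_ic_{a_i}+kt^2B^2)$. For empirical distributions near $q$, we have $\sum_ic_{a_i}\ge kc/2$. It remains to take $t$ small.
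\end{proof}

The next lemma supplies a test that eliminates one of any $L+1$ candidates, in the spirit of the decoding rules of~\cite{CN88,Hug}. Put $\rho^{(0)}=\theta_{S'}^{\otimes r}$. For a tuple $j=(j_0,\dots,j_L)$, let $j_{-l}$ be the tuple with $j_l$ removed.

\begin{lemma}\label{lem:pilots}
For all large $r$, there are $r$-mode pilots $\rho^{(1)},\dots,\rho^{(J)}$ with the following property. Let $p$ be a distribution of full support on $\{0,\dots,J\}$, with $p(0)$ sufficiently close to one. For $l\in\{0,\dots,L\}$, let $\mathcal M_l$ be the set of laws of $(j,y)$ in which $j\sim p^{\otimes(L+1)}$ and $y$ is the heterodyne outcome of
\[
\cN^{\otimes r}\bigl(\rho^{(j_l)}\otimes\sigma_{j_{-l}}\bigr),
\]
for some family of states $(\sigma_{j_{-l}})$ of average energy at most $rP'$.
Then there are bounded functions $w_0,\dots,w_L$ of $(j,y)$ and $c>0$ such that $\sum_lw_l=0$, and $\E w_l\ge c$ under every law in $\mathcal M_l$.
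\end{lemma}
\begin{proof}
Choose $P''$ with $P'<P''<L\gamma S'+b_L^*$. For a finite set $\mathcal F$ of pilots, let $\mathcal K_{\mathcal F}$ be the set of $r$-mode states $\sigma$ of energy at most $rP''$ such that
\begin{equation}\label{eq:K}
\phi_\sigma(\xi)\,e^{L\gamma S'|\xi|^2}\prod_{l=1}^L\phi_{\rho_l}(\sqrt\gamma\,\xi)
\end{equation}
is a state function for all $\rho_1,\dots,\rho_L\in\mathcal F$. By (F1) and (F2), these sets are compact. If none is empty, they have a common element $\sigma$. Vacuum pilots then show that $\phi_\sigma e^{L\gamma S'|\xi|^2}$ is the function of a state $\tau$, and $\tau$ is admissible. Since $\sigma=\mathcal G_{L\gamma S'}(\tau)$, the energy of $\tau$ is at most $r(P''-L\gamma S')$. By Theorem~\ref{thm:cost}(b), this can happen for only finitely many $r$. For every larger $r$, choose $\mathcal F=\{\rho^{(1)},\dots,\rho^{(J)}\}$ with $\mathcal K_{\mathcal F}=\emptyset$.

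Let $p(0)^L\ge P'/P''$, and suppose that the sets $\mathcal M_l$ have a common element. By (F3), its $L+1$ descriptions give the same output state for each $j$. Call its function $\Psi_j$. The $l$th description writes $\Psi_j(\xi)$ as $\phi_{\rho^{(j_l)}}(\sqrt\eta\xi)$ times a factor that does not depend on $j_l$. Changing one coordinate at a time, we get
\[
\Psi_{0,j_1,\dots,j_L}(\xi)=\Psi_{0,\dots,0}(\xi)\,e^{L\eta S'|\xi|^2}\prod_{l=1}^L\phi_{\rho^{(j_l)}}(\sqrt\eta\,\xi).
\]
Now use the description with $l=0$ and cancel the common Gaussian factor. This shows that $\sigma_{j_1,\dots,j_L}$ has the function~\eqref{eq:K}, with $\sigma=\sigma_{0,\dots,0}$ and $\rho_l=\rho^{(j_l)}$. The energy of $\sigma$ is at most $rP'/p(0)^L\le rP''$. Hence $\sigma\in\mathcal K_{\mathcal F}$, a contradiction.

By (F2), each $\mathcal M_l$ is a compact convex set of densities in $L^1$. We have shown that their product misses the diagonal subspace of $(L^1)^{L+1}$. The Hahn--Banach theorem gives bounded functions with $\sum_lw_l=0$ and $\sum_l\min_{\mathcal M_l}\E w_l>0$. Adding constants of zero sum makes all $L+1$ minima equal.
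\end{proof}

For the data we use coherent states. As in~\cite{CYB}, a minimax argument yields one test for all jammer states. We combine it with the standard pinching estimate~\cite{HP}; see~\cite{FFF} for related bounds for sets of states.
Let $\mathcal C_d$ be the channel that keeps the first $d$ Fock levels of a mode and replaces the rest by vacuum.

\begin{lemma}\label{lem:data}
There are a cutoff $d$ and a finite partition of $\C$ such that the following holds for all large $r$. Let $\alpha\in\C^r$ have independent Gaussian entries of variance $S'$, and let $x$ be the tuple of their cells. There are positive definite operators $Z_x$ on $(\C^d)^{\otimes r}$ with $\E Z_x\le I$ and
\begin{equation}\label{eq:data}
\E\tr\bigl[(\mathcal C_d\circ\cN)^{\otimes r}(\proj\alpha\otimes\sigma)\,\log Z_x\bigr]\ge rR'
\end{equation}
for every $r$-mode state $\sigma$ of energy at most $rP'$.
\end{lemma}
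\begin{proof}
First let $r=1$, and put $\omega=\cN(\proj0\otimes\sigma)$. The Gaussian ensemble has Holevo information $H(\mathcal G_{\eta S'}(\omega))-H(\omega)$. Write $H(\omega)=g(u)$, so that $u\le\kappa P'+\nu$. Among one-mode states of given entropy, thermal states minimize the output entropy of $\mathcal G_{\eta S'}$~\cite{DTG}. The Holevo information is thus at least $g(u+\eta S')-g(u)\ge\Cth(S',P')$, by concavity of $g$.

Take nested finite partitions whose cells shrink to points, and let $I_d(\sigma)$ be the Holevo information with the $d$th partition and cutoff $d$. This is continuous in $\sigma$ and nondecreasing in $d$. Its limit is at least $\Cth(S',P')$, by lower semicontinuity of the relative entropy and Fatou's lemma. By (F2), there are $d$ and $R''>R'$ such that $I_d\ge R''$ on all states of energy at most $P'$.

For general $r$, let $f(\sigma,Z)$ be the left side of~\eqref{eq:data}. Let $\omega_x$ be the truncated output given $x$, and put $\bar\omega=\E\omega_x$. Suppose first that $\sigma$ is permutation invariant. Its marginals have energy at most $P'$ and the inputs are independent, so $H(\bar\omega)-\E H(\omega_x)\ge rR''$. The state $\bar\omega$ is permutation invariant, so it has at most $(r+1)^{d^2}$ distinct eigenvalues. Let $\mathcal P$ be the pinching onto its eigenspaces, and take $Z_x=\frac12(I+\bar\omega^{-1}\mathcal P(\omega_x))$, with the inverse taken on the support. Then $\E Z_x\le I$ and
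\[
f(\sigma,Z)\ge H(\bar\omega)-\E H(\mathcal P(\omega_x))-1\ge rR''-d^2\log(r+1)-1.
\]
The function $\sup_Zf(\sigma,Z)$ is convex and permutation invariant in $\sigma$, so this lower bound on it holds for all $\sigma$ of energy at most $rP'$. Finally, $f$ is continuous, affine in $\sigma$ and concave in $Z$, and the set of states is compact. Sion's minimax theorem gives a single family $Z$ satisfying~\eqref{eq:data} when $r$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ach}]
Fix $r$ for which Lemmas~\ref{lem:pilots} and~\ref{lem:data} both hold. Choose $p$ as in Lemma~\ref{lem:pilots}, a number $\delta>0$, and rates $R_1,R_2$ such that
\[
\sum_jp(j)\tr[\rho^{(j)}\hat N]<rS,\qquad R<R_1<R_2<(1-\delta)\,p(0)R'.
\]
We construct codes of length $n=kr$ against jammers with at most $nP'$ photons. Since $P'>P$, other large blocklengths are handled by leaving fewer than $r$ modes unused. The space available to the jammer has dimension $e^{O(n)}$.

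\emph{Encoder.}
Let $K=n^2$ and $M=\lceil2^{nR}\rceil$. A message is a pair $(s,m)\in[K]\times[M]$, and we call $s$ its \emph{label}. For each label, draw a pattern $(j^s_1,\dots,j^s_k)$ from $p^{\otimes k}$. For each message and each block $i$, draw a Gaussian vector $\alpha_i^{s,m}\in\C^r$ as in Lemma~\ref{lem:data}, with cells $x_i^{s,m}$. All draws are independent. Block $i$ of the codeword is the coherent state $\ket{\alpha_i^{s,m}}$ if $j_i^s=0$, and the pilot $\rho^{(j_i^s)}$ otherwise.

\emph{Decoder.}
The receiver privately selects a set $\mathcal B$ of blocks, including each independently with probability $\delta$. It heterodynes these blocks, with outcomes $y_i$, and applies $\mathcal C_d$ to all other modes. A label $s$ \emph{survives} if
\begin{equation}\label{eq:duel}
\sum_{i\in\mathcal B}w_l\bigl(j_i^{s_0},\dots,j_i^{s_L},y_i\bigr)>0
\end{equation}
for every $l$ and every tuple $(s_0,\dots,s_L)$ of distinct labels with $s_l=s$. Since $\sum_lw_l=0$, at most $L$ labels survive.

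Fix a smooth $f:\mathbb R\to[0,1]$ that vanishes on $(-\infty,R_1]$ and equals one on $[R_2,\infty)$. Define
\[
G_{s,m}=\frac1n\sum_{i\notin\mathcal B,\ j_i^s=0}\log Z_{x_i^{s,m}},\qquad T_{s,m}=f(G_{s,m}),
\]
where the $i$th term acts on block $i$. For each surviving label $s$ in increasing order, the receiver applies the instrument of Lemma~\ref{lem:cayley} for $(T_{s,m})_m$. If the outcome is $m\ne0$, it adds $(s,m)$ to the list.

Suppose that $(s,m)$ is sent. At most $L-1$ instruments precede the one for $s$. Their adjoint channels are contractions, so together they change $\Pi_{s,m}$ by at most $Ld_s$ in norm, with $d_s$ as in Proposition~\ref{prop:compatible}. The error of the code is therefore at most
\begin{equation}\label{eq:split}
\frac LK\sum_s\E_{\mathcal B}\,d_s+\Bigl\|\frac1K\sum_sE_s\Bigr\|+\Bigl\|\frac1K\sum_sE'_s\Bigr\|.
\end{equation}
Here $0\le E_s,E'_s\le I$ act on the jammer's space. The number $\tr[\sigma E_s]$ is the expectation of $I-\Pi_{s,m}$ in the truncated output, and $\tr[\sigma E'_s]$ is the probability that $s$ does not survive. Both are averaged over $m$ and $\mathcal B$. We show that each term in~\eqref{eq:split} has expectation $o(1)$ over the random code. Matrix concentration gives uniformity in the jammer state, as in~\cite{BDNW}.

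\emph{First term.}
Condition on $\mathcal B$ and on the patterns. Since $T_{s,m}^2\le2^{n(G_{s,m}-R_1)}$ and $\E Z_x\le I$,
\begin{equation}\label{eq:typeII}
\E T_{s,m}^2\le2^{-nR_1}I.
\end{equation}
The operators $G_{s,m}$ are uniformly bounded and take $e^{O(n)}$ possible values. Any two values $G,G'$ satisfy $\|[G,G']\|=O(1/n)$, since terms on different blocks commute. Cut $f$ off smoothly outside a bounded interval containing the spectra, and write it as a Fourier integral. The bound $\|[e^{itG},e^{it'G'}]\|\le|tt'|\,\|[G,G']\|$ then gives $\|[f(G),f(G')]\|=O(1/n)$. Proposition~\ref{prop:compatible} applies, and $\E d_s=O(1/n)$.

\emph{Second term.}
The operator $(I-T_{s,m})^2$ is at most the spectral projector for $G_{s,m}\le R_2$. On average over the code and $\mathcal B$, measuring $n(G_{s,m}-R_2)$ amounts to applying one fixed measurement to each block of the jammer state and summing the outcomes. By Lemma~\ref{lem:data}, this measurement has mean at least $r((1-\delta)p(0)R'-R_2)>0$ on states of energy at most $rP'$. Lemma~\ref{lem:tail}, together with~\eqref{eq:union} and~\eqref{eq:typeII}, gives $\E E_s\le e^{-\Omega(n)}I$. The $E_s$ are independent, so~\eqref{eq:chernoff} with $t=1$ bounds the expectation of the second term by $e^{-\Omega(n)}+O(n)/K$.

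\emph{Third term.}
The operators $E'_s$ are not independent, so we decouple them. For $s\in A\subseteq[K]$, define $E_s^A$ in the same way as $E'_s$, but using only those tests~\eqref{eq:duel} whose other $L$ labels lie outside $A$. For a uniformly random $A$, any given test for $s$ is retained with probability $2^{-L-1}$. Hence
\begin{equation}\label{eq:decouple}
\sum_sE'_s\le2^{L+1}\,\E_A\sum_{s\in A}E_s^A.
\end{equation}
Fix $A$, and condition on the patterns outside $A$. The operators $E_s^A$ with $s\in A$ are now independent. Averaging over codebook $s$ turns each data block into $\rho^{(0)}$. By Lemma~\ref{lem:pilots}, each test~\eqref{eq:duel} then meets the hypothesis of Lemma~\ref{lem:tail}, with $a=j_{-l}$, $q=p^{\otimes L}$ and constant $\delta c$.
With probability $1-o(1)$, uniformly in $A$, every $L$-tuple of distinct labels outside $A$ has patterns whose joint empirical distribution is as close to $q$ as that lemma requires. In that case, $\E E_s^A\le(L+1)K^Le^{-\Omega(n)}I$. By~\eqref{eq:chernoff} and~\eqref{eq:decouple}, the third term has expectation $o(1)+O(n)/K$.

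Finally, by the law of large numbers, the expected fraction of codewords with energy above $nS$ tends to zero. Choose a realization for which this fraction and~\eqref{eq:split} are both $o(1)$, and replace those codewords by the vacuum. The resulting code has pure codewords in class $*$, rate at least $R$, and vanishing error.
\end{proof}

\section{Conclusion}\label{sec:concl}
For one-mode phase-insensitive Gaussian channels and every fixed list size, the capacity without shared randomness jumps from the thermal value to zero at an explicit jamming energy. Coherent states carry all the data, but the position of the jump depends on which states are available as pilots. It is determined by a positivity problem for convolutions of Wigner functions, in which transposition gives the best attack and GKP states certify that it is optimal.

We have not determined the capacity at $P=P_L^*$, and our compactness argument gives no bound on the size or energy of the pilots. Multimode channels with unequal gains are also open. There, different modes prefer different values of $h$, while an entangled codeword can in general only be transposed as a whole. This suggests that entanglement between modes can raise the threshold further.

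\end{document}
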